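# Causal independence below the induced width: subexponential approximate inference for group-free operators

Claude

*Autonomous unpublished manuscript*

## Abstract

The complexity of elimination with *causal independence (CI)* is exponential in an induced width that is at least the width of the unmoralized graph. On a dense network with $N$ nodes this bound is $2^{\Omega(N)}$. We show that randomized approximation can do better. Assume that domain sizes are bounded and that the combination operators are *group-free*, as OR, AND, MAX and truncated addition are. Then, for every graph and every $K\ge N$, the probability of evidence $P(e)$ can be estimated within $\varepsilon P(e)+2^{-K}$ in time $2^{o(K)}$, up to a factor polynomial in the input length and $1/\varepsilon$.

For two-layer noisy-OR (BN2O) networks with $k$ diseases and $p$ positive findings, we obtain a purely relative error in time $2^{o(k+p)}$, up to the same factor. The graph, the parameters and the evidence are arbitrary.

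Both results follow from a randomized transformation of a dense network into a sum of sparse models. The running times use a theorem on sparse models from a recent preprint of Gaspers. Extending the results to other operators, to relative error under all evidence at any depth, or to exact answers would yield subexponential algorithms for decoding, dense Max-Cut, or the permanent, respectively.

## 1 Introduction

A family with many parents is hard to specify and hard to reason about. Causal independence addresses the first difficulty by describing the family through one small table per parent and an operator that combines the parents' contributions. How much it helps with the second depends on the algorithm.

Rish and Dechter [16] unified the network transformations of [12, 15] and the elimination method of [21]. For a network with $N$ nodes, domain size $d$ and at most $m$ parents per node, they bound the cost of inference by

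$$O(Nm\,d^{w^*+1}),$$

where $w^*$ is the induced width of a decomposition network. For BN2O networks, their analysis together with *Quickscore* [11] gives $2^{\min\{k,p\}}$, up to polynomial factors. Later factorizations of the tables [6, 17, 19] reduce the overhead of the hidden variables, but are again followed by elimination.

The unmoralized graph limits this approach. It is a minor of every decomposition graph, so a network with $E$ edges has $w^*\ge E/N$. If a constant fraction of the possible edges is present, then $w^*=\Omega(N)$. Forward sampling [13] ignores the graph, but needs about $1/P(e)$ trials, and $P(e)$ is commonly exponentially small in the number of observations.

Recent refutations of the Exponential Time Hypothesis change the picture for sparse networks. Gaspers [9], generalizing preprints of OpenAI and Anthropic, evaluates sparse sums of products in subexponential time. On a decomposition network his theorem gives $2^{O((N+E)/\sqrt{\log N})}$. This is subexponential in $N$ only when the average degree is $o(\sqrt{\log N})$. Subexponential algorithms have also been obtained for covering by small sets [2, 14] and for counting exact covers [3]. These concern deterministic constraints, whereas a noisy family has arbitrary probabilities on all its edges. We know of no earlier $2^{o(N)}$ bound for dense noisy-OR networks.

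We remove the dependence on the graph, at the price of randomization and approximation. For bounded domains and group-free operators, belief updating takes time

$$\left(2^N/P(e)\right)^{o(1)},$$

up to polynomial factors (Theorem 2 and Corollary 1). Thus, when $P(e)\ge 2^{-O(N)}$, the effective width is $o(N)$ even on a complete graph. For BN2O networks the dependence on $P(e)$ disappears (Theorem 3). When $k$ and $p$ are comparable, the exponent $\min\{k,p\}$ becomes $o(\min\{k,p\})$. These bounds rely on [9], although the transformation behind them does not. On networks of small width, exact elimination remains preferable.

The paper is organized as follows. Section 2 fixes notation and states the theorem of [9], and Section 3 defines group-free networks. Section 4 presents the transformation. It is applied to belief updating in Section 5, to optimization in Section 6, and to noisy-OR networks in Section 7. Section 8 examines the assumptions, and Section 9 concludes.

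## 2 Definitions and preliminaries

A belief network on $x=(x_1,\dots,x_N)$ defines the distribution

$$P(x)=\prod_{v=1}^N f_v(x),\qquad f_v(x)=P(x_v\mid pa_v).$$

Evidence $e$ fixes some variables, and $1_e$ is the indicator of the assignments that agree with it. Belief updating asks for $P(x_1\mid e)$.

All domains have size at most a constant $d\ge2$, on which hidden constants may depend. Probabilities are rationals written in binary, and logarithms have base 2. The notation $O^*$ hides factors polynomial in the input length and in $1/\varepsilon$, where $0<\varepsilon<1$ is the accuracy. Bounds involving iterated logarithms refer to sufficiently large arguments; smaller instances are solved by enumeration.

Our algorithms succeed with probability at least $2/3$, which can be amplified by taking medians. We describe their random choices as exact. Each is a choice from a finite rational distribution or a geometric distribution. By inversion, it can be generated within total variation distance $2^{-\nu}$ in time polynomial in $\nu$ and the length of its parameters. We take $\nu$ large enough that the total distance over a run is below $0.01$. All other arithmetic is exact.

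The *width* of a table is the sum of the logarithms of its variables' domain sizes.

**Theorem 1:** [9, Theorem 27] *Consider tables with values in a commutative ring, whose widths are at most $B$ and sum to $L$. After reading the input, the sum of their product over all assignments can be computed deterministically with $2^{O(L/\sqrt{\log(2+L/B)})}$ operations. The ring is accessed only through additions and multiplications.*

The exponent increases with both $L$ and $B$. Hence, for $n\ge2$, a product of at most $2n$ nonnegative rational tables, each on at most $b$ variables, can be summed exactly in time

$$O^*\!\left(2^{O(nb/\sqrt{\log n})}\right). \tag{1}$$

To obtain this bit complexity, clear denominators and work modulo a power of two, of polynomial length, that exceeds the answer.

## 3 Causal independence

**Definition 1:** [12, 21] The family of $v$ is *causally independent* if $x_v$ is obtained by combining contributions $u_i$, one per parent $x_i$, with a commutative and associative operator $*$ on the domain of $x_v$. Given the parents, the contributions are independent, with distributions $P(u_i\mid x_i)$.

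A family is *noisy-MAX* if $*$ is the maximum in a linear order. Noisy-OR is the binary case. Leaks are represented by one extra root with a single value. For a given $x$, the number $f_v(x)$ can be computed in polynomial time by combining the contributions one at a time.

Write $a^j$ for the combination of $j$ copies of $a$.

**Definition 2:** An operator is *group-free* if every $a$ satisfies $a^j=a^{j+1}$ for some $j\geq1$. A family is *large* if it has more than $d^2$ parents, and *small* otherwise. A network is *group-free* if each large family is given as a causally independent family with a group-free operator. Operators may differ between nodes, and small families may have arbitrary tables.

The powers of any element end in a cycle, and this cycle is a cyclic group. Thus an operator that is not group-free contains a subgroup of prime order. Exclusive-OR is an example.

For a group-free operator, the powers of $a$ are distinct until they become constant, so $a^d=a^{d+1}$. Consequently $x_v$ is determined by the *profile* $c$ of the contributions,

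$$c_a=\min\bigl\{d,\ |\{i:u_i=a\}|\bigr\}.$$

We denote the resulting value by $val(c)$. A value $a$ is *saturated* if $c_a=d$. In a large family, some value is always saturated.

## 4 Network transformations

The transformation has two steps. First, each table is replaced by a random function that depends only on the first few true entries of a few lists. Second, branching makes these lists short.

**Example 1:** Consider a noisy-OR finding with possible causes $x_1,x_2,x_3$. Let each cause try repeatedly to produce the finding, and suppose that the first successes occur at trials 7, 2 and 40. Sort the causes by these times:

$$(x_2=1,\ x_1=1,\ x_3=1).$$

For any assignment, the first true entry of this list gives the first trial at which the finding appears. For instance, if only $x_1$ and $x_3$ are present, it appears at trial 7. This waiting time is geometric, and its parameter is the conditional probability of the finding. A few such lists therefore estimate that probability, however small it is.

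**Definition 3:** A *scan* is a list of distinct literals of the form $x_i=b$. Its *outcome* at $x$ consists of the positions of its first $d$ true literals, or of all its true literals if there are fewer. An *$R$-factor* is a function

$$\Psi(\text{outcomes of at most $R$ scans})\cdot\prod_i g_i(x_i),$$

where $\Psi$ and the $g_i$ are nonnegative, rational, and computable in polynomial time.

One scan suffices to read the value of a variable. Hence the table of a small family is a $(d^2+1)$-factor. The indicator $1_e$ can be absorbed into the functions $g_i$.

**Definition 4:** A random function $F\ge0$ is a *sketch* of $f$ if $\mathbb E F(x)\le f(x)$ for all $x$. It *retains* a fraction $\alpha$ at $x$ if

$$\mathbb E\min\{F(x),f(x)\}\ge\alpha f(x).$$

A product of independent sketches is a sketch of the product. The retained fractions multiply, because

$$\min\Bigl\{\prod_vF_v,\ \prod_v f_v\Bigr\}\ge\prod_v\min\{F_v,f_v\}. \tag{2}$$

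Our first construction combines Cohen's use of random minima [4] with Haldane's estimator [10].

**Proposition 1: [noisy-OR]** *Let $q(x)=1-\prod_i(1-\theta_i(x_i))$, where $0\le\theta_i\le1$. For $R\ge3$, one can draw in polynomial time an $R$-factor $H$ such that, for all $x$,*

$$\mathbb E H(x)=q(x),\qquad \mathbb E H(x)^2\le\Bigl(1+\frac1{R-2}\Bigr)q(x)^2 .$$

*In particular, $H$ retains $1/2$ everywhere.*

**Proof:** For each $j\le R$ and each literal $x_i=b$ with $\theta_i(b)>0$, draw an independent geometric time in $\{1,2,\dots\}$ with success probability $\theta_i(b)$. Scan $j$ lists these literals by increasing time.

If some scan has no true literal, then $q(x)=0$, and we put $H(x)=0$. Otherwise, let $T$ be the sum, over the scans, of the time of the first true literal, and put

$$H(x)=\frac{R-1}{T-1}.$$

The $R$ summands are independent and geometric with parameter $q=q(x)$. Thus

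$$\Pr(T=t)=\binom{t-1}{R-1}q^R(1-q)^{t-R}\qquad(t\ge R).$$

Cancelling factors in the binomial coefficient and summing over $t$ gives

$$\mathbb E\frac{R-1}{T-1}=q,\qquad \mathbb E\frac{(R-1)(R-2)}{(T-1)(T-2)}=q^2 .$$

Both moment claims follow. The variance is at most $q^2$, so $\mathbb E\min\{H,q\}=q-\frac12\mathbb E|H-q|\ge q/2$. □

For a general operator we first aim only at a constant retained fraction. The important property is that this constant does not deteriorate on improbable outcomes.

**Proposition 2: [rare outcomes]** *Let $f$ be the table of a large group-free family in which all probabilities $P(u_i\mid x_i)$ are positive. One can draw in polynomial time a $(3d^2+1)$-factor $G$ that is a sketch of $f$ and retains*

$$\beta=(d+1)^{-d}(4d^2)^{-d^2}$$

*everywhere.*

The proof is given in the Appendix.

Using $G$ at every node could lose a factor $\beta^N$. We therefore mix it with direct simulation, which is accurate on likely outcomes.

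**Proposition 3: [one family]** *Under the assumptions of Proposition 2, let $h\ge2$ be an integer. In time polynomial in the input length and $8^h$, one can draw an $O(8^h)$-factor $F$ that is a sketch of $f$ and retains*

1. *the fraction $2^{-4/h}$ wherever $f(x)\ge2^{-h}$;*
2. *the fraction $\beta/h$ everywhere.*

**Proof:** For each $j\le8^h$, each parent $x_i$ and each of its values $b$, independently draw $u^j_{i,b}$ from $P(u_i\mid x_i=b)$. Let $A(x)$ be the fraction of indices $j$ for which the contributions $u^j_{i,x_i}$ combine to $x_v$.

For each $j$ and each value $a$, form a scan of the literals $x_i=b$ with $u^j_{i,b}=a$. Its outcome determines the entry $c_a$ of the $j$-th profile. One more scan reads $x_v$. Hence $A$ is a $(d8^h+1)$-factor.

At each $x$, the variable $A$ has mean $f$ and variance at most $f/8^h$. If $f\ge2^{-h}$, then

$$\mathbb E\min\{A,f\}\ge f-\sqrt{f/8^h}\ge(1-2^{-h})f\ge(1-1/h)f .$$

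Let $F$ be the function $G$ with probability $1/h$, and the function $A$ otherwise. This is a sketch of $f$. The choice $F=G$ gives claim 2. The choice $F=A$ gives claim 1, since $(1-1/h)^2\ge2^{-4/h}$. □

### 4.1 Complexity analysis

A scan may still mention every variable. However, a long run of false literals excludes many values, and such exclusions can occur only a limited number of times in the whole network. We exploit this by adapting Schuler's branching on long clauses [18].

**Proposition 4: [sparsification]** *Let $\Phi$ be a product of $N$ $R$-factors on $N$ variables, and let $\ell\ge1$ be an integer. Then $\Phi$ is a sum of at most*

$$\bigl(3(1+R\ell)\bigr)^{dN/\ell}$$

*terms. Each term is a product of $2N$ nonnegative tables, each on at most $dR\ell$ variables. The terms can be listed in time polynomial in the input and output lengths.*

**Proof:** We build a binary tree. Along each branch we maintain a set of *banned* literals, initially empty, and process the scans one after another.

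In the current scan, take the next $\ell$ literals that are not banned. If fewer remain, *keep* them and finish the scan. Otherwise branch into two cases:

1. All $\ell$ literals are false. Ban them.
2. At least one is true. Keep them, and record their disjunction.

In both cases continue after this block. Finish the scan as soon as case 2 has occurred $d$ times in it. Thus at most $d\ell$ literals are kept per scan.

Each leaf defines a cell, consisting of the assignments that falsify its banned literals and satisfy its recorded disjunctions. The cells partition all assignments.

Fix an assignment in a cell. In any scan, every literal that was passed without being kept is false. Moreover, either the scan was exhausted or at least $d$ kept literals are true. The outcome can therefore be read from the kept literals alone.

For each factor, form one table on the variables of its kept literals. This table evaluates $\Psi$ on the outcomes read from those literals, and multiplies by the indicators of the factor's recorded disjunctions. For each variable, form one unary table that multiplies its functions $g_i$ and vanishes on its banned values. The product of these $2N$ tables equals $\Phi$ on the cell and is zero elsewhere.

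It remains to count the leaves. Case 1 bans $\ell$ new literals, so it occurs at most $a=\lfloor dN/\ell\rfloor$ times on a branch. Case 2 occurs at most $b=dRN$ times. By Pascal's recurrence there are at most $\binom{a+b}{a}$ leaves. This is 1 if $a=0$. Otherwise it is at most $(3(1+b/a))^a$, which increases with $a$. Substituting $dN/\ell$ for $a$ gives the bound. □

**Proposition 5: [summation and sampling]** *In the setting of Proposition 4, let $n\ge\max\{N,2\}$. One can compute $\sum_x\Phi(x)$, and sample proportionally to $\Phi$ when this sum is positive, in time $O^*(2^{O(\xi)})$, where*

$$\xi=\frac{n\log(2R\ell)}{\ell}+\frac{nR\ell}{\sqrt{\log n}} .$$

**Proof:** Apply (1) to each term of Proposition 4. The tables have $2^{O(R\ell)}$ entries, which is within the bound. To sample, choose the variables in turn from their conditional distributions. Fixing a variable only changes a unary function, so $dN$ summations suffice. □

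## 5 Belief updating

Algorithm *ci-sketch-bel* (Figure 1) averages several sketches of the joint distribution. After rescaling, the average dominates the true distribution on all assignments that matter, while its total mass stays small. It is therefore a good proposal for importance sampling.

For an integer $K\ge N$, set

$$\eta=2^{-K-2},\qquad K'=K+2+dN,\qquad h=\Bigl\lfloor\tfrac1{12}\log\log K\Bigr\rfloor .$$

Let $\alpha$ be the largest power of two not exceeding $2^{-4N/h}(\beta/h)^{K'/h}$.

```
Algorithm ci-sketch-bel

Input:  A group-free network, evidence e, accuracy ε, an integer K ≥ N.
Output: An estimate of P(e).
1. In each large family, mix every contribution distribution with the
   uniform distribution, giving the latter weight η/N².
   Let Q be the joint distribution of the modified network.
2. For j = 1 to M = 8(dN+3)/α:
      Draw an independent sketch of each large family (Proposition 3).
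      Let Φ_j be the product of these sketches, the small tables, and 1_e.
3. Let W = (Φ_1 + ... + Φ_M)/M. Compute Z = Σ_x W(x).
   If Z = 0, return 0.
4. Draw ⌈200/(αε²)⌉ independent assignments x from W/Z.
   Return the average of Y(x) = Z · min{Q(x)/W(x), 2/α}.
```

Figure 1: Algorithm ci-sketch-bel

**Theorem 2:** *Given a group-free network with $N$ nodes and bounded domains, evidence $e$, and an integer $K\ge N$, algorithm ci-sketch-bel returns, with probability at least $2/3$, a number $\hat P$ such that*

$$|\hat P-P(e)|\le\varepsilon P(e)+2^{-K}.$$

*Its running time is*

$$O^*\!\left(2^{O(K\log\log\log K/\log\log K)}\right).$$

**Proof:** There are at most $N^2$ contributions. Coupling the original and modified networks therefore gives $|Q(e)-P(e)|\le\eta$.

Call $x$ *relevant* if it agrees with $e$ and $Q(x)\ge2^{-K'}$. The other assignments agreeing with $e$ have total $Q$-probability at most $d^N2^{-K'}\le\eta$.

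*Domination.* Let $x$ be relevant. Every table entry is at most 1, so at most $K'/h$ of the modified tables have value below $2^{-h}$ at $x$. By Proposition 3 and (2), each $\Phi_j$ is a sketch of $1_eQ$ that retains $\alpha$ at $x$.

The variables $\min\{\Phi_j(x)/Q(x),1\}$ are thus independent, lie in $[0,1]$, and have mean at least $\alpha$. Chernoff's bound gives

$$\Pr\bigl(W(x)<\alpha Q(x)/2\bigr)\le\exp(-\alpha M/8)=\exp(-dN-3).$$

There are at most $d^N$ assignments. Hence, with probability at least $0.95$,

$$Q(x)\le 2W(x)/\alpha\quad\text{for all relevant }x. \tag{3}$$

*Total mass.* Since $\mathbb E Z\le Q(e)$, Markov's inequality shows that, with probability at least $0.9$,

$$Z\le10\,Q(e). \tag{4}$$

*Sampling.* Fix $W$ satisfying (3) and (4). If $Z=0$, there are no relevant assignments, so $P(e)\le2\eta$ and the answer 0 is accurate enough. Otherwise, since $W$ vanishes outside $e$,

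$$\mathbb E Y=\sum_x\min\{Q(x),\,2W(x)/\alpha\}\in[\,Q(e)-\eta,\ Q(e)\,].$$

Also $0\le Y\le2Z/\alpha$, and hence $\mathbb E Y^2\le20\,Q(e)^2/\alpha$. By Chebyshev's inequality, the returned average is within $\varepsilon Q(e)$ of $\mathbb E Y$ with probability at least $0.9$. In that case

$$|\hat P-P(e)|\le\varepsilon Q(e)+2\eta\le\varepsilon P(e)+3\eta .$$

The total failure probability, including that of random generation, is at most $0.26$.

*Time.* Each $\Phi_j$ is a product of $N$ $R$-factors, where $R=O(8^h)=O((\log K)^{1/4})$. Apply Proposition 5 with $n=K$ and $\ell=h^2$. This gives

$$\xi=O\!\left(\frac Kh+\frac{Kh^2}{(\log K)^{1/4}}\right)=O(K/h).$$

To sample from $W/Z$, choose $j$ proportionally to $\sum_x\Phi_j(x)$ and then sample from $\Phi_j$. The values $Q(x)$ and $W(x)$ are evaluated directly. The remaining overhead is polynomial in the input length, $K$, $1/\varepsilon$ and $1/\alpha$. Finally, $\log(1/\alpha)=O(K\log h/h)$. □

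**Corollary 1:** *Consider a group-free network with bounded domains and $P(e)>0$. With probability at least $2/3$, one can estimate $P(e)$ with relative error $\varepsilon$, and $P(x_1\mid e)$ with additive error $\varepsilon$, in time $O^*((2^N/P(e))^{o(1)})$ as $N\to\infty$. No lower bound on $P(e)$ needs to be supplied.*

**Proof:** Assume $\varepsilon\le1/4$. For $j=0,1,\dots$, apply Theorem 2 with $K=2^jN$, amplified to failure probability $2^{-j-3}$. Stop when $\hat P\ge3\cdot2^{-K}/\varepsilon$.

Suppose that all runs succeed. At the stopping point, $\hat P\le 2P(e)+2^{-K}$ implies $2^{-K}\le\varepsilon P(e)$. The error is then at most $2\varepsilon P(e)$. The test is passed once $2^K\ge8/(\varepsilon P(e))$, so the final $K$ is $O(N+\log(1/(\varepsilon P(e))))$.

With this $K$, estimate each $P(x_1=a,e)$, with total failure probability at most $1/20$. Each error is at most $2\varepsilon P(e)$, so the ratios have additive error $O(\varepsilon)$. Rescaling $\varepsilon$ completes the proof. □

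## 6 Optimization tasks: finding MPE and MAP

The MAP task asks for an assignment $y$ to a set of hypothesis variables that maximizes $P(y,e)$. MPE is the case in which all unobserved variables are hypotheses. As noted in [16], elimination gains little from CI on MPE, because the contributions must be summed out before maximizing.

For a coarse approximation, maximization can be replaced by summation over copies of the network. This device is used for sampling in [7].

**Proposition 6:** *Fix $\gamma>0$. Given a group-free network with bounded domains and an integer $K\ge N$ such that $P(e)\ge2^{-K}$, one can find, with probability at least $2/3$ and in time $O^*(2^{o(K)})$, an assignment $\hat y$ with*

$$P(\hat y,e)\ge2^{-\gamma N}\max_yP(y,e).$$

**Proof:** Take $t=\lceil\log(4d)/\gamma\rceil$ copies of the network and its evidence. For each hypothesis variable, add observed binary nodes asserting that its consecutive copies are equal. The result is a group-free network with $O(N)$ nodes. If a partial hypothesis $z$ is also observed in the first copy, the probability of the evidence is

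$$V(z)=\sum_{y\text{ extending }z}P(y,e)^t .$$

Let $\mu=\max_yP(y,e)\ge2^{-K}d^{-N}$. We estimate $V$ by Theorem 2, with $\varepsilon=1/4$ and additive error

$$\tau\le\tfrac18(2^{-K}d^{-N})^t(4d)^{-N}.$$

This requires a parameter of size $O(K)$. Amplify so that all estimates succeed with probability at least $2/3$.

Starting from the empty $z$, give each hypothesis variable in turn the value with the largest estimate. We claim that $V(z)\ge\mu^t(4d)^{-j}$ after $j$ steps. This holds initially. At the next step, the best extension has value $V^*\ge V(z)/d\ge8\tau$. The chosen extension has a value $V'$ satisfying

$$\tfrac54V'+\tau\ge\tfrac34V^*-\tau .$$

Hence $V'\ge\frac25V^*\ge V(z)/(4d)$, proving the claim. At the end, $P(\hat y,e)\ge\mu(4d)^{-N/t}\ge2^{-\gamma N}\mu$. □

## 7 Noisy-OR networks

A BN2O network has a layer of independent binary diseases and a layer of noisy-OR findings. When the child of a noisy-OR or noisy-MAX family is observed, Proposition 1 applies to it directly. The additive error of Theorem 2 can then be removed.

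**Theorem 3:** *Suppose that domains are bounded and that every large family is noisy-MAX with an observed child. Then $P(e)$ can be estimated with relative error $\varepsilon$, with probability at least $2/3$, in time*

$$O^*\!\left(2^{O(N\log\log N/(\log N)^{1/6})}\right).$$

*The same holds for $P(x_1\mid e)$ when $P(e)>0$. For a BN2O network with $k$ diseases and $p$ positive findings, $N$ can be replaced by $k+p$.*

**Proof:** Consider a large family whose child is observed to be $a$. Put

$$\sigma_i(x_i)=P(u_i\le a\mid x_i),\qquad \theta_i(x_i)=P(u_i=a\mid x_i)/\sigma_i(x_i),$$

with $\theta_i=0$ when $\sigma_i=0$. The family's table, restricted to the observation, is

$$\prod_i\sigma_i(x_i)\cdot\Bigl(1-\prod_i(1-\theta_i(x_i))\Bigr).$$

Let $\ell=\lceil(\log N)^{1/6}\rceil$ and $R=d^2+\ell$. In each large family, replace the expression in large parentheses by an independent $R$-factor from Proposition 1. Let $\Phi$ be the resulting product of all the tables and $1_e$. By independence,

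$$\mathbb E\Phi(x)=1_e(x)P(x),\qquad \mathbb E\Phi(x)^2\le\exp(N/\ell)\,1_e(x)P(x)^2 .$$

Thus $Z=\sum_x\Phi(x)$ has mean $P(e)$. Minkowski's inequality gives $\mathbb E Z^2\le\exp(N/\ell)P(e)^2$.

By Chebyshev's inequality, it suffices to average $\lceil4\exp(N/\ell)/\varepsilon^2\rceil$ independent copies of $Z$. Each is computed by Proposition 5 with $n=N$, for which $\xi=O(N\log\log N/(\log N)^{1/6})$. A posterior is a ratio of two evidence probabilities, and adding an observation preserves the assumptions.

In a BN2O network, delete the unobserved findings before each such computation. A negative finding contributes a product of unary functions of the diseases. Absorb these into the priors, computing the normalizing constant exactly, and return 0 if it vanishes. This leaves $k+p+O(1)$ nodes, and all remaining findings are observed. □

In particular, the exponent is $o(\min\{k,p\})$ whenever $k$ and $p$ differ by a factor of at most $(\log(k+p))^{1/7}$.

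### 7.1 Combination with elimination

The saving also applies to networks much larger than their width, provided that their dense parts have small interfaces.

**Corollary 2:** *Suppose that a BN2O network is given with a tree decomposition of its unmoralized graph. Suppose that each cluster has at most $w+1$ nodes, of which at most $s$ occur in other clusters. Then $P(e)$ can be estimated with relative error $\varepsilon$, with probability at least $2/3$, in time $O^*(2^{O(s)+o(w)})$.*

**Proof:** As above, we may assume that all findings are positive. Assign each edge to one cluster containing both its ends. Call a node *shared* if it occurs in several clusters. For a shared finding $f$ in cluster $t$, let $y_{f,t}$ be the OR of its contributions along edges assigned to $t$.

Let $\lambda_t$ be the probability, given the shared diseases of $t$, that the unshared findings of $t$ are positive and that the $y_{f,t}$ take specified values. This table has at most $2^s$ entries. Each is a probability of evidence in a BN2O network with $O(w)$ nodes.

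The clusters are independent given all shared diseases. Therefore

$$P(e)=\sum\ \prod_{\text{shared }x_i}P(x_i)\ \prod_t\lambda_t\ \prod_{\text{shared }f}1\Bigl[\bigvee_t y_{f,t}=1\Bigr], \tag{5}$$

where the sum is over the shared diseases and the $y_{f,t}$.

Evaluate (5) from the leaves of the tree, keeping one bit per shared node of the current cluster. For a disease the bit is its value, and for a finding it is the OR accumulated so far. Absorbing a child's message takes $O^*(4^s)$ time. A disease is weighted by its prior and summed out at its highest cluster. A finding's bit is required to be 1 at its highest cluster.

If there are $T$ clusters, estimate all entries by Theorem 3 with relative error $\varepsilon/(2T)$, amplifying so that all estimates succeed. Every term of (5) is nonnegative and uses one entry per cluster. The total relative error is therefore at most $\varepsilon$. □

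## 8 Connection with decoding, Max-Cut, and the permanent

Our results restrict the operators, allow an additive error in general networks, and are approximate. Removing any of these restrictions would give an algorithm for a problem for which we know of no subexponential bound. For counting perfect matchings, the question is posed explicitly in [8].

**Proposition 7:** *Up to polynomial factors, the following implications hold.*

1. *Suppose that the guarantee of Theorem 2 is attainable in time $2^{o(K)}$ when large families use some fixed operator that is not group-free. Then, for some prime $q$, syndrome decoding of arbitrary length-$n$ linear codes over $\mathbb F_q$ takes randomized time $2^{o(n)}$.*
2. *Suppose that $P(e)$ can be estimated with relative error $1/2$ in time $2^{o(N)}$, for all evidence, in binary networks whose large families are noisy-OR. Then Max-Cut on arbitrary $n$-vertex graphs takes randomized time $2^{o(n)}$.*
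3. *Suppose that $P(e)$ can be computed exactly in BN2O networks in time $2^{o(k+p)}$. Then the permanent of an $n\times n$ zero-one matrix can be computed in time $2^{o(n)}$.*

**Proof:** 1. The operator contains a subgroup of prime order $q$, with a generator $g$. We must decide whether a system $Ax=b$ over $\mathbb F_q$ has a solution with at most $t$ nonzero entries. We may assume that there are at most $n$ equations.

Take uniform roots $x_i\in\mathbb F_q$. Represent equation $j$ by a node with deterministic contributions $g^{A_{ji}x_i}$, observed to be $g^{b_j}$. Test the number of nonzero entries by a circuit of $O(n)$ small families, whose output is observed to be true. Then $N=O(n)$. If a solution exists, $P(e)\ge q^{-n}$, and otherwise $P(e)=0$. A parameter $K=O(n)$ distinguishes these cases.

2. For each vertex $i$, take a uniform binary root $x_i$ and its negation $\bar x_i$. Let $y_i$ be a noisy-OR of the neighbors' variables $x_j$, and let $y_i'$ be a noisy-OR of their negations. Each present cause fails with probability $2^{-n}$. Add an observed node asserting

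$$(x_i=1\text{ and }y_i=0)\quad\text{or}\quad(x_i=0\text{ and }y_i'=0).$$

If $u(x)$ is the number of uncut edges, then $P(e)=2^{-n}\sum_x2^{-2nu(x)}$. For $u^*=\min_xu(x)$, this lies between $2^{-n-2nu^*}$ and $2^{-2nu^*}$. When $n\ge2$, an estimate with relative error $1/2$ determines $u^*$. The network has $5n$ nodes.

3. Take $n$ diseases with prior $y$ and $n$ positive findings. Let disease $i$, when present, cause finding $j$ with probability $zA_{ij}$. Then $P(e)$ is a polynomial in $y$ and $z$, of degree at most $n^2$ in each. Its coefficient of $z^n$ is

$$\sum_{\phi:[n]\to[n]}y^{|\phi([n])|}\prod_jA_{\phi(j)j}.$$

The coefficient of $y^n$ in this expression is the permanent. Interpolation recovers it from polynomially many evaluations. □

Without these restrictions, a constant fraction of the worst-case exponent can still be saved. The next argument follows Williams's split into three parts [20] and does not use Theorem 1.

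**Proposition 8:** *If domains are bounded and all non-root families are causally independent, with arbitrary operators, then $P(e)$ can be computed exactly with $O^*(d^{0.8N})$ arithmetic operations.*

**Proof:** Split a topological order into consecutive thirds $X_1,X_2,X_3$, and put $n=d^{\lceil N/3\rceil}$. For $j=1,2$, let $y_j$ list, for each node of $X_3$, the combination of its contributions from $X_j$. Use a formal identity when there are none. Each of $y_1$, $y_2$ and the coordinatewise combination $y_1*y_2$ ranges over at most $n$ values.

Let $U_j(a_j,y_j)$ be the probability of $y_j$ given $X_j=a_j$. Each entry is computable in polynomial time. Let $C(y_1,y_2)$ be the probability of the evidence on $X_3$ given these partial combinations. It depends only on $y_1*y_2$, so enumerating $X_3$ tabulates $C$ in $O^*(n^2)$ operations. Now

$$P(e)=\sum_{a_1,a_2\text{ agreeing with }e}P(a_1,a_2)\,(U_1CU_2^{\mathsf T})(a_1,a_2).$$

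The two matrix products take $O(n^{2.38})$ operations [5]. □

## 9 Conclusion

We showed that causal independence can help beyond the induced width of the unmoralized graph. For bounded domains and group-free operators, a dense network can be replaced by a random sum of sparse models that is accurate enough for importance sampling. Together with [9], this gives approximate belief updating in time $O^*((2^N/P(e))^{o(1)})$. For BN2O networks it gives a relative approximation in time $O^*(2^{o(k+p)})$ under any evidence.

These bounds are asymptotic, and their constants are too large for practical use. The guarantee for MPE and MAP is coarse, and we have not improved the bound for maximum expected utility. It remains open whether BN2O inference can be approximated in time $2^{o(p)}$ when $k$ is an arbitrary polynomial in $p$.

## Appendix

### Proof of Proposition 2

The proof uses color-coding [1] to separate the contributions that certify a profile.

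Fix a profile $c$ whose set $S$ of saturated values is nonempty. Let $f_c(x)$ be its probability given the parents. Since the family is large, only such profiles occur, and

$$f(x)=\sum_{c:\ val(c)=x_v}f_c(x). \tag{6}$$

Put $r=\sum_ac_a\le d^2$. Choose a sequence $a_1,\dots,a_r$ containing each value $a$ exactly $c_a$ times.

**Separating the contributions.** Give each parent an independent uniform color in $\{1,\dots,r\}$, and let $I_j$ be the set of parents of color $j$. Let $E_j$ be the event that some contribution from $I_j$ equals $a_j$ and all the other contributions from $I_j$ lie in $S$. For a fixed coloring and fixed parent values, these events are independent. Define

$$g(x)=\prod_{j=1}^rP(E_j\mid pa_v).$$

If all the $E_j$ hold, each saturated value occurs at least $d$ times, and each other value $a$ occurs exactly $c_a$ times. The profile is then $c$.

Conversely, fix contributions with profile $c$. Choose distinct parents $i_1,\dots,i_r$ with $u_{i_j}=a_j$. All remaining contributions lie in $S$. With probability $r^{-r}$, each $i_j$ receives color $j$, and then all the $E_j$ hold. It follows that

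$$g\le f_c,\qquad \mathbb E g\ge r^{-r}f_c, \tag{7}$$

where the expectation is over the coloring.

**Reduction to noisy-OR.** Fix the coloring. For $i\in I_j$, put

$$\sigma_i(x_i)=P(u_i\in S\mid x_i)>0,\qquad \theta_i(x_i)=P(u_i=a_j\mid x_i)/\sigma_i(x_i).$$

Then $P(E_j\mid pa_v)=\varphi_j\prod_{i\in I_j}\sigma_i$, where

$$\varphi_j=\begin{cases}1-\prod_{i\in I_j}(1-\theta_i)&\text{if }a_j\in S,\\[2pt] \sum_{i\in I_j}\theta_i&\text{if }a_j\notin S.\end{cases}$$

In the first case put $C_j=1$. In the second put $C_j=1+\sum_{i\in I_j}\max_b\theta_i(b)$. These numbers do not depend on $x$. Define

$$q_j=1-\prod_{i\in I_j}(1-\theta_i/C_j).$$

In the first case $q_j=\varphi_j$. In the second, $z=\varphi_j/C_j$ is at most 1, so

$$z/2\le1-\exp(-z)\le q_j\le z.$$

In both cases $\varphi_j/2\le C_jq_j\le\varphi_j$. This includes an empty $I_j$, for which both quantities vanish. Hence the function $g'=\prod_i\sigma_i\prod_jC_jq_j$ satisfies

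$$2^{-r}g\le g'\le g. \tag{8}$$

**The sketch.** Use Proposition 1 with $R=3$ to draw independent sketches $H_j$ of the $q_j$, and put

$$G_c=\prod_i\sigma_i\prod_jC_jH_j .$$

Given the coloring, $G_c$ has mean $g'\le f_c$. By (2), it retains the fraction $2^{-r}$ of $g'$. Averaging over colorings and using (7) and (8), we obtain

$$\mathbb E G_c\le f_c,\qquad \mathbb E\min\{G_c,f_c\}\ge2^{-r}\,\mathbb E g'\ge(4r)^{-r}f_c .$$

Finally, choose $c$ uniformly among the at most $(d+1)^d$ profiles having a saturated value, and set

$$G(x)=1[x_v=val(c)]\,G_c(x).$$

By (6), $\mathbb E G\le f$. Since $f\ge f_c$ whenever $x_v=val(c)$,

$$\mathbb E\min\{G,f\}\ge(d+1)^{-d}(4d^2)^{-d^2}\sum_{c:\ val(c)=x_v}f_c=\beta f .$$

The functions $H_j$ use at most $3d^2$ scans in total, one further scan reads $x_v$, and the $\sigma_i$ are unary. Thus $G$ is a $(3d^2+1)$-factor, and it is drawn in polynomial time. □
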